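# A short proof that finite cover automata can be learned from queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ipate's $L^l$ algorithm learns a minimal deterministic finite cover automaton of an unknown finite language in polynomial time, using membership and language queries. This paper gives a short, self-contained proof of that result, for the same algorithm and with the same bounds. The main step shows that every counterexample has a prefix that can be separated from all the states of the conjectured automaton. This yields both the correctness theorem and the bound on language queries. The other two operations of the algorithm are counted by grouping them according to the length of the sequence they add.

*Keywords:* Learning from queries; Finite automata; Cover automata; Counterexample analysis

## 1. Introduction

A finite state model of a system can often be recovered by experiment. In the setting of Angluin [1], a learner asks whether chosen sequences belong to an unknown regular language and submits conjectured automata, receiving a counterexample for each wrong one. Her $L^*$ algorithm finds the minimal deterministic finite automaton (DFA) in polynomial time.

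When only sequences of length at most $l$ matter, a *cover automaton* [2] is enough. It may behave arbitrarily on longer sequences and can therefore be much smaller. Ipate [3] adapted $L^*$ to this case. If a minimal cover automaton has $n$ states, his $L^l$ algorithm finds one in polynomial time, after at most $n-1$ wrong conjectures. The central result [3, Theorem 6.1] is that a conjecture with at least $n$ states is correct and minimal.

The proof in [3] follows Angluin's plan. It first shows that the conjecture agrees with all the recorded observations. It then takes a second, no larger automaton with this property, constructs a bijection between the two state sets, and compares the two runs by a simultaneous induction on three statements. Marin and Istrate [4] take the same route in their extension to trees, and we know of no other proof. The recent algorithm of Laumen et al. [5] learns minimal separating automata, which include cover automata, but its query bounds are exponential.

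In this paper we prove Ipate's results without any of these three steps. If a conjecture with $N$ states is wrong, we exhibit $N+1$ sequences that lead to distinct states in every cover automaton (Lemma 5.1). Hence $N<n$, which gives the correctness theorem. The same sequences show that the next conjecture is larger. In the running time analysis, two families of counters replace the partitions and ordered tuples of [3].

Several ingredients are borrowed. Examining the first prefix of a counterexample on which the conjecture goes astray is the method of Kearns and Vazirani [6], related to that of Rivest and Schapire [7]; see also [8]. Reasoning with separating sequences, and rule $(*)$ below, follow the apartness approach of Vaandrager et al. [9]. The contribution here is to make this analysis work under a length bound, where a sequence that separates two states may be too long to append to the chosen prefix. Ipate's consistency condition turns out to settle exactly that case.

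Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 checks that the conjectures are well defined, Section 5 proves the correctness theorem, and Section 6 bounds the running time. Section 7 concludes.

## 2. Preliminaries

We keep the notation of [3]. Let $A$ be a finite alphabet, $\epsilon$ the empty sequence, $\|s\|$ the length of $s\in A^*$, and $A[k]$ the set of sequences of length at most $k$.

### 2.1. Finite automata and cover automata

A DFA $M=(A,Q,q_0,F,h)$ has state set $Q$, initial state $q_0$, final states $F$ and next-state function $h:Q\times A\to Q$, extended to sequences as usual. It accepts $L_M=\{s\mid h(q_0,s)\in F\}$.

Fix $l\geqslant1$ and $U\subseteq A[l]$. The DFA $M$ is a *deterministic finite cover automaton* (DFCA) of $U$ w.r.t. $l$ if $L_M\cap A[l]=U$. Otherwise it has a *counterexample*: a sequence of $A[l]$ lying in exactly one of $L_M$ and $U$. Throughout, $n$ is the least number of states of a DFCA, and a DFCA with $n$ states is *minimal*.

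### 2.2. Separating sequences

**Definition 2.1.** For $s,t,w\in A^*$, we say that $w$ *separates* $s$ from $t$ if $\|sw\|,\|tw\|\leqslant l$ and exactly one of $sw$, $tw$ is in $U$.

Separation is symmetric, and no sequence is separated from itself. For $a\in A$, $w$ separates $sa$ from $ta$ if and only if $aw$ separates $s$ from $t$. Since $xw$ is either in $U$ or not, we also have the following rule (weak co-transitivity [9, Lemma 2.8]).

> $(*)$ If $w$ separates $s$ from $t$ and $\|xw\|\leqslant l$, then $w$ separates $x$ from $s$ or from $t$.

The next lemma is the standard lower bound for cover automata; see [2,10].

**Lemma 2.1.** *A set of pairwise separated sequences has at most $n$ elements.*

**Proof.** If $w$ separates $s$ from $t$, a DFCA accepts exactly one of $sw$ and $tw$. So $s$ and $t$ lead to different states. □

## 3. The $L^l$ algorithm for learning finite cover automata

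The definitions and the algorithm in this section are those of [3]. The learner knows $A$ and $l$. A *membership query* tests whether a sequence is in $U$. A *language query* submits a DFA, and either confirms that it is a DFCA or fails and returns an arbitrary counterexample.

### 3.1. The observation table

The learner maintains a prefix-closed set $S\subseteq A[l]$ and a suffix-closed set $W\subseteq A[l-1]$, both containing $\epsilon$. The *observation table* $T$ records whether $sw\in U$, for all $s\in S\cup SA$ and $w\in W$ with $\|sw\|\leqslant l$.

**Definition 3.1.** For $1\leqslant k\leqslant l$, write $s\sim_k t$ if no $w\in W$ with $\|sw\|,\|tw\|\leqslant k$ separates $s$ from $t$. We abbreviate $\sim_l$ to $\sim$. Sequences $s,t$ are *similar* if $s\sim t$, and *dissimilar* otherwise.

On $S\cup SA$ these are the relations of [3], and they can be read from the table. In the proofs we apply them to arbitrary sequences.

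**Definition 3.2.** The table is *consistent* if $s\sim_k t$ implies $sa\sim_k ta$, for all $s,t\in S$, $a\in A$ and $1\leqslant k\leqslant l$. It is *closed* if every $y\in SA$ is similar to some $t\in S$ with $\|t\|\leqslant\|y\|$.

The algorithm tests consistency in the following form.

**Lemma 3.1.** *The table is consistent if and only if, whenever $aw$ with $a\in A$, $w\in W$ separates two elements of $S$, so does some $v\in W$ with $\|v\|\leqslant\|aw\|$.*

**Proof.** Let the table be consistent and let $aw$ separate $s,t\in S$. For $k=\max\{\|saw\|,\|taw\|\}$ we have $sa\nsim_k ta$. Hence $s\nsim_k t$, which provides $v$. Conversely, if $w$ witnesses $sa\nsim_k ta$, then $aw$ separates $s$ from $t$, and the corresponding $v$ witnesses $s\nsim_k t$. □

### 3.2. Definition of the automaton

Order $A^*$ by length, breaking ties lexicographically.

**Definition 3.3.** Let the table be consistent and closed. For $s\in S\cup SA$, let $r(s)$ be the least element of $S$ similar to $s$. The DFA $M(S,W,T)=(A,Q,\epsilon,F,h)$ is given by
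$$Q=\{r(s)\mid s\in S\},\qquad F=Q\cap U,\qquad h(q,a)=r(qa).$$

### 3.3. The $L^l$ algorithm

Whenever $S$ or $W$ changes, the table is completed by membership queries.

1. Start with $S=W=\{\epsilon\}$.
2. *Consistency check.* While some $aw$, with $a\in A$ and $w\in W$, separates two elements of $S$ that no element of $W\cap A[\|aw\|]$ separates, add a shortest such $aw$ to $W$.
3. *Closedness check.* If some $y\in SA$ is dissimilar to every element of $S\cap A[\|y\|]$, add a shortest such $y$ to $S$ and go to step 2.
4. *Language query.* Submit $M(S,W,T)$. If a counterexample is returned, add it and its prefixes to $S$ and go to step 2. Otherwise output $M(S,W,T)$.

Each addition in step 2 or 3 counts as one *failed check*. The table is consistent on entering step 3, by Lemma 3.1, and is also closed on entering step 4. In [3], step 2 is written as a loop over $w\in W$. We read the search for each $w$ as repeated until it finds nothing, since [3] requires the table to be consistent when the loop ends.

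## 4. Correctness of the construction of the DFA

In this section and the next, the table is consistent and closed, and $M=M(S,W,T)$.

**Lemma 4.1.**

1. *For $s\in S\cup SA$, $r(s)$ exists and $\|r(s)\|\leqslant\|s\|$. If $w\in W$ separates $s$ from a sequence $t$, it also separates $r(s)$ from $t$.*
2. *$M$ is well defined and its states are pairwise dissimilar.*
3. *$\|h(\epsilon,x)\|\leqslant\|x\|$ for every $x\in A^*$.*

**Proof.** (1) The first assertion follows from $s\sim s$ if $s\in S$, and from closedness otherwise. The second then follows from $(*)$, since $\|r(s)w\|\leqslant\|sw\|\leqslant l$ and $r(s)\sim s$.

(2) An element of $S$ smaller than $r(s)$ is dissimilar to $s$, and so to $r(s)$ by (1). Hence distinct values of $r$ are dissimilar, and $r(s)=r(r(s))\in Q$. In particular, $Q$ contains $\epsilon=r(\epsilon)$ and all values of $h$.

(3) By (1), a transition increases the length of the state by at most one. □

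## 5. Correctness of the $L^l$ algorithm

The following lemma is the core of the proof.

**Lemma 5.1.** *Let $z$ be a counterexample to $M$. There are a prefix $xa$ of $z$, with $a\in A$, and a sequence $w\in W$ such that every state of $M$ is separated from $x$ by an element of $W\cup\{aw\}$.*

**Proof.** Compare each prefix of $z$ with the state it reaches. The empty prefix is similar to its state. The whole of $z$ is not: $M$ errs on $z$ and $F=Q\cap U$, so $\epsilon\in W$ separates $z$ from $h(\epsilon,z)$. Hence $z$ has a prefix $xa$ such that, with $p=h(\epsilon,x)$,
$$x\sim p\qquad\text{and}\qquad xa\nsim r(pa).$$
Let $w\in W$ separate $xa$ from $r(pa)$. By Lemma 4.1(3), $\|paw\|\leqslant\|xaw\|\leqslant l$. As $pa\sim r(pa)$, rule $(*)$ shows that $w$ separates $pa$ from $xa$. Thus $aw$ separates $x$ from $p$.

Let $q$ be any other state. By Lemma 4.1(2), some $v\in W$ separates $p$ from $q$. Choose a shortest one.

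- If $\|v\|\leqslant\|aw\|$, then $\|xv\|\leqslant l$. By $(*)$, $v$ separates $x$ from $p$ or from $q$. Since $x\sim p$, it separates $x$ from $q$.
- If $\|v\|>\|aw\|$, then $\|qaw\|<\|qv\|\leqslant l$. By $(*)$, $aw$ separates $q$ from $p$ or from $x$. By Lemma 3.1, the first alternative contradicts the choice of $v$. So $aw$ separates $q$ from $x$. □

We now obtain Theorem 6.1 of [3].

**Theorem 5.1.** *For a consistent and closed table, let $M(S,W,T)$ have $N$ states. Then $N\leqslant n$. If $N\geqslant n$, then $N=n$ and $M(S,W,T)$ is a minimal DFCA of $U$ w.r.t. $l$.*

**Proof.** The states are pairwise separated, so $N\leqslant n$ by Lemma 2.1. If $M$ has a counterexample, Lemma 5.1 gives a pairwise separated set $Q\cup\{x\}$ of $N+1$ sequences, and so $N<n$. □

**Example 5.1.** Take the running example of [3]: $A=\{a,b\}$, $U=\{aa,bb,bab\}$ and $l=3$. For $S=\{\epsilon,a,aa\}$ and $W=\{\epsilon,a\}$ we have $Q=S$ and $h(\epsilon,b)=\epsilon$, so $bb$ is a counterexample. Since $b\sim\epsilon$ and $bb\nsim\epsilon$, Lemma 5.1 selects $x=b$. It is separated from the states $\epsilon$, $a$, $aa$ by $b$, $a$, $\epsilon$, respectively. Hence $n\geqslant4$.

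## 6. Termination and complexity

At any moment of a run, and for each $d\geqslant0$, define two counters:

- $\alpha_d$ is the largest size of a subset of $S\cap A[d]$ that is pairwise separated by elements of $W$;
- $\beta_d$ is the largest size of a subset of $S$ that is pairwise separated by elements of $W\cap A[d]$.

The counters never decrease, because $S$ and $W$ only grow. By Lemma 2.1, they never exceed $n$.

### 6.1. Closedness checks

The argument about prefixes in the next proof is a form of the one used for [3, Lemma 7.1].

**Lemma 6.1.** *Step 3 adds only sequences of length less than $n$, and at most $n(n-1)/2$ of them.*

**Proof.** Suppose step 3 is about to add $y$, of length $d\geqslant 1$. As $y$ is dissimilar to all of $S\cap A[d]$, the addition increases $\alpha_d$. We show that $\alpha_d\geqslant d$ beforehand.

Call a sequence *reducible* if it is similar to a strictly shorter element of $S$. Let $ua$ be a prefix of $y$, with $a\in A$, so that $u\in S$. Suppose $u$ is reducible, say $u\sim t$ with $t\in S$ and $\|t\|<\|u\|$. Consistency gives $ua\sim ta$. Since $\|ta\|<d$, the choice of $y$ gives $t'\in S$ with $ta\sim t'$ and $\|t'\|\leqslant\|ta\|<\|ua\|$. By $(*)$, an element of $W$ separating $ua$ from $t'$ would separate $ta$ from one of them. So $ua\sim t'$, and $ua$ is reducible too.

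As $y$ is not reducible, none of its prefixes is. Its $d$ proper prefixes lie in $S$ and are therefore pairwise dissimilar, so $\alpha_d\geqslant d$.

It follows that $d<n$ and that at most $n-d$ sequences of length $d$ are ever added by step 3. The total is at most $\sum_{d=1}^{n-1}(n-d)=n(n-1)/2$. □

### 6.2. Consistency checks

**Lemma 6.2.** *Step 2 adds only sequences of length less than $n-1$, and at most $(n-1)(n-2)/2$ of them.*

**Proof.** Suppose step 2 is about to add $aw$, of length $d$. It separates some $s,t\in S$ that no element of $V=W\cap A[d]$ separates.

*The addition increases $\beta_d$.* Take $X\subseteq S$ of size $\beta_d$, pairwise separated by elements of $V$. Since $\|s\|,\|t\|\leqslant l-d$, rule $(*)$ applies with $x=s$ or $x=t$ and any element of $V$. Hence all members of $X$, with at most one exception, are separated from $s$ by an element of $V$. By $(*)$ again, these members are also separated from $t$ by an element of $V$. Discarding the exception, if any, and inserting $s$ and $t$ gives a larger set, pairwise separated by elements of $V\cup\{aw\}$.

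*Before the addition, $\beta_d\geqslant d+1$.* We use induction on $d$, noting that $\beta_d\geqslant\beta_{d-1}$. The first extension of the initial table adds to $S$ either a letter dissimilar to $\epsilon$ or a counterexample to the one-state conjecture. In both cases $\epsilon$ separates this sequence from $\epsilon$, so $\beta_0\geqslant2$ from then on. This settles $d=1$. If $d>1$, then $w$ was itself added by step 2. By induction $\beta_{d-1}\geqslant d$ before that addition, so $\beta_{d-1}\geqslant d+1$ after it.

It follows that $d<n-1$ and that at most $n-1-d$ sequences of length $d$ are ever added to $W$. The total is at most $\sum_{d=1}^{n-2}(n-1-d)=(n-1)(n-2)/2$. □

### 6.3. Language queries

**Lemma 6.3.** *At most $n-1$ language queries fail.*

**Proof.** Suppose a query fails for a conjecture with state set $Q$, and take $x$ and $aw$ from Lemma 5.1. By Lemmas 6.1 and 6.2 the algorithm reaches another query. Denote its data by $S'$, $W'$, $r'$ and $Q'$.

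The set $Q\cup\{x\}$ lies in $S'$ and is pairwise separated by elements of $W\cup\{aw\}$. The new table is consistent and $w\in W\subseteq W'$, so by Lemma 3.1 the set is pairwise separated by elements of $W'$. Applying Lemma 4.1(1) to each member of a pair, we see that the images under $r'$ are pairwise separated, hence distinct. Thus $card(Q')>card(Q)$.

By Theorem 5.1, a wrong conjecture has between $1$ and $n-1$ states, and the bound follows. □

### 6.4. Complexity

Let $\sigma=card(A)$, and let $m$ be the length of the longest counterexample received, with $m=0$ if there is none.

**Theorem 6.1.** *The $L^l$ algorithm terminates and outputs a minimal DFCA of $U$ w.r.t. $l$. At most $n(n-1)/2$ closedness checks, $(n-1)(n-2)/2$ consistency checks and $n-1$ language queries fail. The algorithm asks $O(\sigma(m+n)n^3)$ membership queries, its table takes space $O(\sigma(m+n)^2n^3)$, and its running time is polynomial in $\sigma$, $m$ and $n$.*

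**Proof.** Lemmas 6.1–6.3 give the three counts, and hence termination. The output has passed a language query and has at most $n$ states by Theorem 5.1, so it is a minimal DFCA. The same lemmas give
$$card(S)\leqslant1+\frac{n(n-1)}2+m(n-1),\qquad card(W)\leqslant1+\frac{(n-1)(n-2)}2,$$
and show that all sequences in $S\cup W$ have length at most $\max\{m,n\}$. The table therefore has at most $(1+\sigma)\,card(S)\,card(W)=O(\sigma(m+n)n^3)$ entries. Each needs one membership query, of length $O(m+n)$.

Steps 2 and 3 perform $O(n^2)$ searches in all, and step 4 constructs at most $n$ automata. Each search or construction can be done by exhaustive inspection of the table, in time polynomial in its size. The number $l$ is used only in comparisons with lengths. □

If shortest counterexamples are always returned, the bounds are polynomial in $\sigma$ and $n$ alone. Indeed, by Moore's theorem [11], inequivalent DFAs with $N$ and $n$ states disagree on some sequence of length at most $N+n-2$. Applied to a wrong conjecture and a minimal DFCA, this gives $m<2n$. A side remark in [3] states $m\leqslant n$ for this case; Appendix A shows that this is slightly too strong.

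## 7. Conclusions

The correctness of $L^l$ and its bound on language queries both come from one fact: a counterexample has a prefix separated from every state of the conjecture. The proof never needs to show that the conjecture agrees with the table, or to compare its runs with those of another automaton. It also explains why consistency is imposed for every $k\leqslant l$: this supplies the inequality $\|v\|\leqslant\|aw\|$ in Lemma 3.1, on which the second case of Lemma 5.1 rests.

It would be interesting to know whether the same argument shortens the analysis of cover tree automata in [4].

## Appendix A

**Example A.1.** Let $A=\{a\}$, $l=6$ and $U=\{a,a^4,a^6\}$. The cycle of length 5 accepting the lengths congruent to 1 or 4 modulo 5 is a DFCA, so $n\leqslant5$.

The first conjecture of $L^l$ accepts the sequences of odd length, and its shortest counterexample is $a^3$. The next consistent and closed table has $S=A[3]$ and $W=\{\epsilon,a\}$. Its automaton accepts the lengths congruent to 1 modulo 3, and the only counterexample is $a^6$. Thus $m=6>n$, although shortest counterexamples were used throughout.
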